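\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Det}{det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Affine Phase Retrieval from $2n$ Gaussian Intensities: the Threshold $\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how strong a constant reference $b$ must be for a fixed signal $x\in\C^n$ with $\|x\|\le1$ to be recoverable from exactly $2n$ noiseless intensities $|a_j^*x+b|^2$, where the $a_j$ are standard complex Gaussian vectors. Recovery with probability tending to one, for each such signal, is possible if and only if $|b|^2-\log\log n\to+\infty$. Above this threshold, a Gauss-Newton method started at zero succeeds without resampling. It solves polynomially many convex quadratic programs and then converges quadratically. If $|b|^2\le\log\log n+O(1)$, every estimator fails on some signal with probability bounded away from zero. The threshold is set by the harmonic mean of the intensities.
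\end{abstract}
\maketitle

\section{Introduction}

\subsection{Affine Phase Retrieval with Few Measurements}
In holography, a known reference wave is added to an unknown field before its intensity is recorded. Affine phase retrieval models this as the recovery of $x\in\C^n$ from
\begin{equation}\label{model}
y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m,
\end{equation}
where $a_j\in\C^n$ and $b\in\C$ are known. There are $2n$ real unknowns, so $m=2n$ is the least number of measurements one can hope for.

With general references $b_j$, injectivity on all of $\C^n$ requires $3n$ measurements \cite{GSWX}, and $4n-1$ generic ones suffice \cite{HX1}. For Gaussian measurements and a reference of size comparable to $\|x\|$, Gao \cite{Gao} gives quadratic convergence of Newton's method from zero, using $O(n\log n)$ fresh measurements per step. Huang and Xu \cite{HX2} prove strong convexity of the least squares loss with $O(n\log n)$ measurements.

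Without a reference, $2n$ is the least number of measurements that determines almost every signal up to phase \cite{Xu}. In the Gaussian model, message passing is computed to need about $2.027n$ \cite{MLKZ}. Such analyses keep $m/n$ fixed and do not address exact recovery at $m=2n$. For real signals, lattice reduction succeeds with $n+1$ measurements \cite{AHSS}, but it relies on the missing signs being discrete.

\subsection{Targets and Motivations}
The experiments in \cite{Gao} show second-order methods succeeding with far fewer measurements than the theory requires, when the reference is strong. We ask whether they can reach $m=2n$, and how much reference this takes.

One-dimensional Fourier data suggest an answer. There, a reference that exceeds the signal field at every frequency gives the minimum phase property, which underlies Wilson's Newton method \cite{Wil} and the Kramers-Kronig receiver \cite{MAS}. With $\beta=|b|/\|x\|$, the Gaussian analogue of this condition is $\beta^2\gtrsim\log n$.

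The true threshold is exponentially smaller. The $j$th equation confines $a_j^*z+b$ to a circle of curvature $y_j^{-1/2}$, and what matters is the mean square of these curvatures. For $\|x\|=1$, the field $a_j^*x+b$ has density $e^{-\beta^2}/\pi$ at the origin, where $|w|^{-2}$ has a logarithmically divergent integral. The average of $1/y_j$ is therefore about $\beta^{-2}+e^{-\beta^2}\log n$. We show that reliable recovery is possible exactly when this tends to zero.

\subsection{Contributions}
All results concern noiseless Gaussian measurements, a constant reference, and a signal independent of the measurement vectors.
\begin{itemize}
\item For $m=2n$ and $\beta^2-\log\log n\to\infty$, a Gauss-Newton method started at zero recovers $x$ with probability tending to one. It needs neither resampling nor knowledge of $\|x\|$ (Theorem \ref{upper}).
\item For $m=2n$ and $|b|^2\le\log\log n+O(1)$, every estimator fails on some signal of the unit ball with probability bounded below (Theorem \ref{lower}). The computational and statistical thresholds for reliable recovery thus coincide.
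\item For $m=(2+\epsilon)n$ with $0<\epsilon\le0.1$, and $n$ large, the condition $\beta^2\ge\log\log(1/\epsilon)+C$ gives any prescribed success probability below one. Here $C$ depends only on that probability (Theorem \ref{upper}).
\end{itemize}

The algorithm combines the composite Gauss-Newton step \cite{BF}, used for phase retrieval in \cite{DR}, with decreasing Tikhonov regularization \cite{Bak}. We analyze it by Kac-Rice integrals \cite{AW}, as Shub and Smale did for homotopy methods \cite{SS} and as \cite{MBB} did for generalized linear models. The main new step is a count of approximate critical points on one energy level, along the whole regularization path, with no loss that grows with $n$. The lower bound uses a parity argument, as does \cite{Xu} for a different question.

\subsection{Notations}
Put $N=2n$ and identify $\C^n$ with $\R^N$, with inner product $u\cdot v=\Re(u^*v)$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\lesssim$ hides such a constant. We take $n$ large. The volume spanned by the columns of $V$ is $\vol(V)$. On $\R^l$, put $\varphi_\varepsilon(u)=(\pi\varepsilon^2)^{-l/2}e^{-\|u\|^2/\varepsilon^2}$. For a matrix $M$ with singular values $\sigma_j$, put $\Det_\tau M=\prod_j(\sigma_j+\tau)$.

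\begin{definition}[Gaussian model]
The real and imaginary parts of all entries of $a_1,\dots,a_m$ are independent $\mathcal N(0,1/2)$ variables.
\end{definition}

\subsection{Organization}
Section \ref{s2} describes the algorithm, Section \ref{s3} proves its convergence, and Section \ref{s4} proves the lower bound. Three supporting lemmas are in the Appendix.

\section{Gauss-Newton Iteration with Continuation}\label{s2}

\subsection{The Weighted Model}
Keep the $N$ largest intensities and relabel them so that $y_1\le\dots\le y_N$. Let $A$ have rows $a_j^*$, $j\le N$, and put
\[
r_j=\sqrt{y_j},\qquad w_j(z)=a_j^*z+b,\qquad F_j(z)=\tfrac12\big(|w_j(z)|^2-y_j\big).
\]
The real Jacobian $J(z)$ of $F$ has rows $\nabla F_j(z)=w_j(z)a_j$. Let $G(z)$ have the normalized rows $g_j=w_j(z)a_j/|w_j(z)|$. Our objective is
\[
f_t(z)=\tfrac12\|z\|^2+t\sum_{j=1}^N\alpha_j|F_j(z)|,\qquad \alpha_j=\frac{\sqrt{j/N}}{r_j}.
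\]
The absolute values bound the Lagrange multipliers, and the rank weights enforce dark measurements last.

\subsection{The Algorithm}
Let $P_t(z)=z+e$, where $e$ minimizes
\begin{equation}\label{step}
\tfrac12\|z+e\|^2+t\sum_j\alpha_j\Big(|F_j(z)+\nabla F_j(z)\cdot e|+\tfrac12|a_j^*e|^2\Big).
\end{equation}
This is a convex quadratic program. The function \eqref{step} is $1$-strongly convex, majorizes $f_t(z+e)$, and equals it at $e=0$. Hence $P_t$ is continuous, $f_t\le f_t(z)$ on the segment $[z,P_t(z)]$, and
\begin{equation}\label{descent}
f_t(P_t(z))\le f_t(z)-\tfrac12\|P_t(z)-z\|^2.
\end{equation}

\medskip\noindent\textbf{Algorithm 1.} Let $q$ be a sufficiently large absolute integer.
\begin{enumerate}
\item Set $z_0=0$. For $l=1,\dots,n^{q+9}$, put $t_l=l|b|n^{-q}$ and $z_l=P_{t_l}(z_{l-1})$.
\item Call the last point $z^{(0)}$, and iterate $z^{(l+1)}=z^{(l)}-J(z^{(l)})^{-1}F(z^{(l)})$.
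\end{enumerate}

\section{Convergence Property of the Gauss-Newton Method}\label{s3}

Let $2n\le m\le2.1n$, and define $\delta>0$ by
\begin{equation}\label{delta}
\delta^2=\beta^{-2}+e^{-\beta^2}\log\frac{m}{m-2n+1}.
\end{equation}
The case $x=0$ is trivial. By scaling and a phase rotation we assume $\|x\|=1$ and $b=\beta$. Put $T=bn^9$, $\xi=Ax$, and
\[
\kappa^2=\frac1N\sum_j r_j^{-2}.
\]
Since the rows are sorted,
\begin{equation}\label{sorted}
r_j^2\ge\frac{j}{\kappa^2N},\qquad \alpha_j\le\kappa.
\end{equation}
Given $\xi$, the components of the $a_j$ orthogonal to $x$ remain independent standard Gaussians. Call $\xi$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\|\xi\|^2\le2N$;
\item[(R2)] $r_j^2\ge b^2j/(4N)$ for every $j$;
\item[(R3)] for each $\psi\in\R$, at least $N/2$ indices satisfy $|\xi_j|\le3$ and $|\Re(e^{i\psi}\xi_j)|\ge1/10$.
\end{itemize}
By (R3), small $\kappa$ forces large $b$.

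For $z\notin\C x$, write
\[
h=z-x=\rho v=\gamma x+\sigma v',\qquad \|v\|=\|v'\|=1,\quad x^*v'=0,
\]
with $\rho,\sigma>0$ and $\gamma\in\C$. Put
\[
d=Av,\qquad \zeta=|\gamma|/\rho,\qquad s=\sqrt n\,\sigma,\qquad \chi=\sqrt n\,\gamma/\sigma,\qquad \cP=\C x+\C z.
\]
Then $n\zeta^2\le|\chi|^2$ and $\rho^2=\sigma^2(1+|\chi|^2/n)$. With $dv'$ the uniform probability and $d\chi$ planar measure,
\begin{equation}\label{dz}
dz=\frac{2\pi^{n-1}}{n\,\Gamma(n-1)}\,\sigma^{N-1}\,d\sigma\,d\chi\,dv'.
\end{equation}

\subsection{Two Key Lemmas}

\begin{lemma}[Regularity]\label{reg}
Suppose $\delta\le c$. With probability at least $1-C/b-Cn^{-1/2}$, the vector $\xi$ is regular, $\|A\|\le3\sqrt n$, and $\|G(x)^{-1}\|\le n^2$. Moreover $\PP(\kappa^2>\delta)\le C\delta$.
\end{lemma}

\begin{proof}
The norm bounds are standard. Hoeffding's inequality on a finite net of angles gives (R3), since at most $N/20$ rows are discarded.

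Before sorting, $w_j(x)$ has density $\pi^{-1}e^{-|w-b|^2}$. This is $\lesssim e^{-b^2}$ for $|w|\le1/b$, and at most $e^{-b^2/4}/\pi$ for $|w|\le b/2$. The probability that $j$ of the first $N$ intensities lie below $b^2j/(4N)$ is thus at most $(b^2e^{-b^2/4})^j$. Summing over $j$ proves (R2).

Put $\theta=(m-N+1)/m$. The density bounds give $\E\min(1/y_j,1/\theta)\lesssim\delta^2$. By Markov's inequality, all intensities below $\theta$ are discarded, except with probability $e^{-b^2/4}$. A second use of Markov's inequality bounds $\kappa$.

Finally, write $G(x)$ in an orthonormal basis starting with $x,ix$. By (R3), the first two columns have least singular value at least $c\sqrt n$. Given $\xi$, the other columns are independent Gaussians. By rotation invariance, each column is within $\theta'$ of the span of the others with probability at most $C\theta'$. Take $\theta'=2n^{-3/2}$, and recall that $\|G(x)^{-1}\|_F^2$ is the sum of the inverse squares of these distances.
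\end{proof}

Call $z$ an \emph{$\eta$-critical point} of $f_t$ if there are $\mu_j\in[-t\alpha_j,t\alpha_j]$ such that
\[
\Big\|z+\sum_j\mu_j\nabla F_j(z)\Big\|\le\eta,\qquad \mu_j=t\alpha_j\operatorname{sgn}F_j(z)\ \text{ whenever }|F_j(z)|>\eta.
\]
Note that $f_t(x)=1/2$ for all $t$. The next lemma says that descent cannot stall on a level just above this value.

\begin{lemma}[Barrier]\label{barrier}
There is an absolute constant $q_0$ with the following property. Let $\xi$ be regular, $\kappa\le c$, $b\le n^{21}$ and $\eta=n^{-q_0}$. Let $\Delta$ be uniform on $[1/n,2/n]$ and independent of $A$. Given $\xi$, the following event has probability at most $C\kappa^{1/4}$: $\|A\|\le3\sqrt n$, and some $f_t$ with $0<t\le T$ has an $\eta$-critical point $z$ with $|f_t(z)-\frac12-\Delta|\le\eta$.
\end{lemma}

\begin{proof}
Take $\tau=n^{-q_1}$ and $\varepsilon=n^{-q_2}$, with absolute constants $1\ll q_1\ll q_2\ll q_0$. A quantity is \emph{negligible} if it is at most $n^C\varepsilon$, with $C$ independent of $q_2$. We write $\tau'$ for quantities that fall below any prescribed power of $1/n$ once $q_1$ is large.

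\medskip\noindent\textbf{Step 1: Reduction to an integral.}
Fix $S\subset\{1,\dots,N\}$ of size $k\ge1$, with complement $I$. Fix a sign for each $j\in S$, and put $\mu_j=\pm t\alpha_j$ accordingly. In the variables $(z,\mu_I,t)$, define
\[
\mathcal L=\tfrac12\|z\|^2+\sum_j\mu_jF_j(z),\qquad
\Psi=\big(\nabla_z\mathcal L,\ F_I,\ \mathcal L-\tfrac12-\Delta\big).
\]
A point as in the lemma gives $\|\Psi\|\le n^C\eta$ with $S=\{j:|F_j|>\eta\}$. If this set is empty, lower $t$ to $\max_j|\mu_j|/\alpha_j$ and let $S$ consist of a maximizing index.

By Lemma \ref{dets}(d), the probability in question is at most twice the sum, over $S$ and the signs, of
\[
\mathcal N=\E\int 1_\Omega\,\varphi_\varepsilon(\Psi)\,\Det_\tau(D\Psi)\,dz\,d\mu_I\,dt.
\]
Here $\Omega$ requires $\|A\|\le3\sqrt n$ and $t\le2T$. It also requires the following, up to negligible errors: $\Psi=0$, $|\mu_j|\le t\alpha_j$ for all $j$, and $\mu_jF_j\ge0$ on $S$.

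Put $D=\diag(\mu)$, $H=\mathrm{Id}+A^*DA$ and $\Phi=\sum_S\alpha_j|F_j|$. The function $\mathcal L$ is quadratic in $z$, has Hessian $H$, and equals $1/2$ at $x$. Expanding it about $z$ gives, on $\Omega$,
\begin{equation}\label{neg}
v\cdot Hv\le-\frac1{n\rho^2}.
\end{equation}
Hence $t\ge c/n$, $\rho\ge n^{-20}$ and $|\mu_j|\le2t\alpha_j$. Also $\rho^2/2+t\Phi\le\rho\zeta+3/n$, so $\rho\le3$ and
\begin{equation}\label{energy}
n\rho^2+nt\Phi\lesssim1+n\zeta^2.
\end{equation}

\medskip\noindent\textbf{Step 2: Change of variables.}
Write $G=G(z)$ and $\lambda_j=\mu_j|w_j(z)|$. The last row of $D\Psi$ is $(0,0,\Phi)$ up to negligible terms. Lemma \ref{dets}(a),(b) therefore give
\[
\Det_\tau D\Psi\le(\Phi+\tau')\prod_{j\in I}|w_j(z)|^2\cdot\Det_{\tau'}M,\qquad
M=\begin{pmatrix}H&G_I^\top\\G_I&0\end{pmatrix}.
\]
For fixed $z$, we turn the remaining integrals into an expectation.

\emph{The rows.} For $j\in I$ we have $|w_j(z)|^2\,d\mu_j\,d|w_j(z)|=d\lambda_j\,dF_j$, and $\varphi_\varepsilon(F_j)\,dF_j$ has mass one. We may thus condition on values $|w_j(z)|=r_j'$ negligibly far from $r_j$, at the cost of the density in Lemma \ref{rows}(a). Draw $d$ from this conditional law. All estimates below are uniform in $r'$.

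\emph{The parameter $t$.} Averaging over $\Delta$ gives a factor at most $n$, and restricts $t$ by $0\le\frac12\|z\|^2+t\Phi-\frac12\le3/n$. Draw $t$ from the measure $t^{1/4}n(\Phi+\tau')\,dt$ on this part of $(0,2T]$, normalized. Since $\Phi\lesssim n$, the mass of this measure satisfies
\begin{equation}\label{M1}
M_1\lesssim\big((1+n\zeta^2)/(n\Phi)\big)^{1/4}.
\end{equation}

\emph{Stationarity on $\cP^\perp$.} The matrix $X=G|_{\cP^\perp}$ has independent $\mathcal N(0,1/2)$ entries, independent of $d$. With $\Lambda^2=\|\lambda\|^2+\varepsilon^2$, we have $\E\varphi_\varepsilon(X^\top\lambda)=(\pi\Lambda^2)^{-(n-2)}$. After weighting by $\varphi_\varepsilon(X^\top\lambda)$, the columns of $X$ are independent centered Gaussians with covariance $\frac12(\mathrm{Id}-\lambda\lambda^\top/\Lambda^2)$. Next,
\[
\Lambda^{-(N-4)}\le\frac{C}{\Gamma(n-2)}\int_{n/2\le\omega^2\Lambda^2\le2n}\omega^{N-4}e^{-\omega^2\|\lambda\|^2}\frac{d\omega}{\omega}.
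\]
Add this restriction on $\omega$ to $\Omega$, and set
\[
\ell=\omega\lambda,\qquad \nu=\omega/\sqrt n,\qquad K=N/(\omega t)^2=2/(\nu t)^2.
\]
Then, on $\Omega$,
\begin{equation}\label{box}
|\ell_j|\le3\sqrt{j/K}\ \ (j\in I),\qquad |\ell_j|=\sqrt{j/K}\,\frac{|w_j(z)|}{r_j}\ \ (j\in S).
\end{equation}
We have $|d\omega/\omega|=dK/(2K)$. Draw $K$ from $(1+K)^{-2}dK$, which costs a factor at most $K+1/K$.

\emph{Stationarity on $\cP$.} Write $\ell_I=\ell^0+\ell^1$, where $\ell^0$ is the projection onto $G_I\cP$. The component $\ell^1$ does not enter these four equations. It is Gaussian on $(G_I\cP)^\perp$, with variance $1/2$ in each direction. Draw $\ell^0$ from the normalized measure
\[
\varphi_\varepsilon\big(z+(G|_\cP)^\top\ell/\omega\big)\,e^{-\|\ell^0\|^2/2}\,d\ell^0,
\]
whose mass satisfies
\begin{equation}\label{M0}
M_0\lesssim\min\big(\varepsilon^{-4},\ \omega^4/\vol(G_I|_\cP)\big).
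\end{equation}

\medskip\noindent\textbf{Step 3: The determinant.}
Suppose $k\le N/100$. Choose a five-dimensional space $L\subset\R^I$ containing $\lambda_I$ and $G_I\cP$. Let $\tilde X$ be the component of $X_I$ in $L^\perp$. It is an $(N-k-5)\times(N-4)$ matrix with independent $\mathcal N(0,1/2)$ entries, independent of the components of $X$ in $L\oplus\R^S$. Its kernel $\cK$ has dimension $k+1$.

In suitable orthonormal bases, $M$ is block triangular. Two diagonal blocks have the singular values of $\tilde X$. The third is the compression of $M$ to $(\cP\oplus\cK)\times L$.

Let $B$ act on $\cP\oplus\cK$ by multiplying the three-dimensional space $\cP\cap v^\perp$ by $n^{-1/2}$. Let $B'$ act on $L$ by multiplying $\lambda_I$ by $\sqrt n$. Both fix the orthogonal complements. Put
\[
W=BA^*DAB\ \text{ (a form on $\cP\oplus\cK$)},\qquad \hat G=B'P_LG_IB,\qquad Y=\nu\|W\|.
\]
Since $Bv=v$, \eqref{neg} gives
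\begin{equation}\label{Wlow}
\|W\|\ge1+1/(n\rho^2).
\end{equation}
Scaling the third block by $\diag(B,B')$ on both sides costs $n^2$. The scaled block is triangular again, because $\hat G$ vanishes on a $k$-dimensional space. By Lemma \ref{dets},
\[
\Det_{\tau'}M\le(\Det_{1/n}\tilde X)^2\,n^2(1+\|\hat G\|)^{10}(3\|W\|)^k,\qquad
\E(\Det_{1/n}\tilde X)^2\le\frac{C^k(N-4)!}{2^Nk!}.
\]
We weight the law of $\tilde X$ by $(\Det_{1/n}\tilde X)^2$. This preserves its independence from the rest of $X$ and its invariance under rotations of $L^\perp$.

If $k>N/100$, put $W=A^*DA$ and $\hat G=0$. The crude bound $\Det_{\tau'}M\le(Cn)^{N-k}(3\|W\|)^k$ then gives the same estimate, with no weighting.

Let $\hat\E$ denote expectation over $d,t,K,\ell^0,\ell^1,X$, drawn in this order. Collect the constants, using \eqref{dz} and
\[
2^{-N}(N-4)!\lesssim\sqrt n\,\Gamma(n-1)\Gamma(n-2).
\]
The powers of $\pi$ cancel up to a constant, and we obtain
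\begin{equation}\label{master}
\mathcal N\le\frac{C^k}{k!}\int s^{k-1}\,\hat\E\Big[1_\Omega\,e^{-\Xi}\,\frac{n^{3/2}M_0}{\omega^4}\,\frac{M_1}{t^{1/4}}\,\big(K+K^{-1}\big)(1+\|\hat G\|)^{10}Y^k\Big]ds\,d\chi\,dv',
\end{equation}
where $\Xi=c|\chi|^21_{k\le N/100}-C\kappa^2n\rho^2+\|\ell_S\|^2+\frac12\|\ell^0\|^2$.

\medskip\noindent\textbf{Step 4: Estimates on the integrand.}
For an integer $u\ge Ck$, put
\[
p=u+n\zeta^2+\|\ell^0\|^2+\|\ell_S\|^2.
\]
We claim that, outside an event of probability $Ce^{-cu}$, the following hold on $\Omega$:
\begin{gather}
K\lesssim p,\qquad \sum_{j\in S}j\lesssim p^2,\qquad K^{-1/2}\lesssim p^{3/2}/k^2,\label{c1}\\
Y\lesssim\kappa\sqrt k\,(p/k)^3,\label{c2}\\
\|\hat G\|\lesssim p^C,\qquad M_0\lesssim\omega^4p^C/(\kappa\rho n^2).\label{c3}
\end{gather}
The case $p\ge cn$ will be deterministic. It includes $k>N/100$ and $\zeta\ge c$.

\emph{Proof of \eqref{c1}.} We always have $\Lambda^2\lesssim nt^2$, so $K\lesssim n$, and $\|d\|^2\le9n$. If $p\le cn$, the first $Cu$ coordinates of $\ell_I$ have squared norm at least $u$, by the Gaussian law of $\ell^1$. Then \eqref{box} gives $K\lesssim u$. Lemma \ref{rows}(b) gives $\|d_S\|^2\lesssim p$.

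Call $j\in S$ \emph{ordinary} if $|w_j(z)|\ge r_j/2$. Ordinary indices satisfy $j\le4K\ell_j^2$. The others satisfy $\rho|d_j|\ge r_j/2$, hence $j\le4\kappa^2N\rho^2|d_j|^2$ by \eqref{sorted}. Summing proves the second bound.

If at least $k/2$ indices are ordinary, then $K^{-1}\lesssim p/k^2$. This always happens for $k>N/100$, since the other indices sum to $O(\kappa^2n^2)$. In the remaining case, the other indices satisfy $\alpha_j|F_j|\gtrsim j/(\kappa N)$, so \eqref{energy} gives $t\lesssim p/k^2$. When $k\le N/100$, condition (R3) and $|w_j(z)|=r_j'$ force $\|z\|\ge c$. Stationarity on $\cP$ then gives
\begin{equation}\label{nu}
\nu\lesssim\|\ell^0\|+\|\ell_S\|\lesssim\sqrt p.
\end{equation}
The third bound follows from $K^{-1/2}\le\nu t$.

\emph{Proof of \eqref{c2}.} Put $\Theta=\kappa\sqrt k(p/k)^3/\nu$. By \eqref{sorted} and \eqref{c1}, $p\|D\|\lesssim pt\kappa\lesssim\Theta$. This settles $p\ge cn$, so assume $p\le cn$. For $f\in\C^N$ define
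\[
\mathcal Q(f)=\Big|\sum_j\mu_j|f_j|^2\Big|+\sqrt p\,\|Df\|.
\]
Expanding the square shows that
\begin{equation}\label{stable}
\mathcal Q(f+e)\lesssim\mathcal Q(f)+\Theta\qquad\text{if }\|e\|^2\lesssim p.
\end{equation}
Take $Z_j$ from Lemma \ref{rows}(b), and let $I^\circ=\{j\in I:Z_j^4\le j/u\}$. Chernoff's inequality gives
\begin{equation}\label{trunc}
\sum_{j\notin I^\circ}Z_j^2\lesssim u,\qquad \sum_{j\in I^\circ}\frac{Z_j^4}{r_j^2}\lesssim\kappa^2N.
\end{equation}
For the first sum, use $\sum_j\E[e^{cZ_j^2};\,uZ_j^4>j]\lesssim u$. In the second, each term is at most $\kappa^2N/u$, by \eqref{sorted}.

Let $f$ be $d$ or the all-ones vector $\mathbf 1$. Let $f^\circ$ vanish outside $I^\circ$, and on $I^\circ$ let it be $f_j$ truncated to modulus at most $Z_j$. Then $\|f-f^\circ\|^2\lesssim p$. On $I$ we have $\mu_j=(\ell^0_j+\ell^1_j)/(\omega r_j')$. Gaussian concentration for $\ell^1$ and Cauchy-Schwarz for $\ell^0$ give
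\[
\Big|\sum_j\mu_j|f_j^\circ|^2\Big|\lesssim\frac{\kappa\sqrt p}{\nu},\qquad \|Df^\circ\|\lesssim\frac{\kappa\sqrt{p/u}}{\nu}.
\]
By \eqref{stable}, $\mathcal Q(d)+\mathcal Q(\mathbf 1)\lesssim\Theta$. In particular $|\tr D|+\sqrt p\,\|D\|_F\lesssim\Theta$.

Condition on $\cK$. The component of $X$ in $L\oplus\R^S$, restricted to $\cK+i\cK$, is a Gaussian matrix of dimensions $O(k)$. Its norm is $O(\sqrt u)$. Take a point of a $\frac14$-net of the unit sphere of $\cP\oplus\cK$, with component $\theta v$ along $v$ and component $v_1$ in $\cK$. Apply $AB$, and multiply the $j$th entry by the conjugate phase of $w_j(z)$. The result is
\[
\theta\tilde d-i\tilde X(iv_1)+e,\qquad |\tilde d_j|=|d_j|,\quad \|e\|^2\lesssim p.
\]
By rotation invariance, $\tilde X(iv_1)$ has the direction of a standard Gaussian vector $g\in L^\perp$. Its length is at most $3\sqrt n\lesssim\|g\|$. The Hanson-Wright inequality and Gaussian concentration give
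\[
\mathcal Q(g)\lesssim|\tr D|+\sqrt p\,\|D\|_F+p\|D\|\lesssim\Theta,\qquad |g^\top D\tilde d|\lesssim\sqrt u\,\|Dd\|\lesssim\Theta.
\]
The net can be chosen with at most $9^{k+5}$ points. A union bound and \eqref{stable} give $\|W\|\lesssim\Theta$, which is \eqref{c2}.

\emph{Proof of \eqref{c3}.} For $p\ge cn$, use $\|\hat G\|\le3n$, $M_0\lesssim\varepsilon^{-4}$ and $\omega\gtrsim1/T$. Otherwise Lemma \ref{rows}(c) gives $\vol(G_I|_\cP)\gtrsim\kappa\rho n^2/\sqrt p$, and \eqref{M0} bounds $M_0$.

On $I$ we have $|g_j\cdot v|\le\min(|d_j|,\rho|d_j|^2/r_j)$, up to a negligible error. The truncation of $d$ above therefore gives $\|G_Iv\|\lesssim\sqrt p$, and so $\|P_LG_IB\|\lesssim\sqrt p$. For the row multiplied by $\sqrt n$, note that $\|\ell_I\|\gtrsim\sqrt n$, and that $G_I^\top\ell_I=-\omega z-G_S^\top\ell_S$ up to a negligible error. Since $\|Bz\|\lesssim\sqrt{p/n}$ and $\|G_SB\|\lesssim\sqrt p$, this row has norm $O(p)$ by \eqref{nu}.

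\medskip\noindent\textbf{Step 5: Summation.}
Let $U$ be the least $u\ge Ck$ for which \eqref{c1}--\eqref{c3} hold, and define $p$ with $u=U$. Then $\hat\E[1_\Omega e^{cU}]\le C^k$.

Fix $j\in S$ and put $R=\big||w_j(z)|-r_j\big|/\sigma$. Then $n\Phi\gtrsim sR$, and $\hat\E R^{-1/2}\le C$ by Lemma \ref{rows}(a). By \eqref{Wlow}, $t^{-1}\le\nu\sqrt K\le n\rho^2Y\sqrt K$. With \eqref{M1} and $\sqrt n\rho\ge s$, the bracket in \eqref{master} is at most
\[
Ce^{-\Xi}\,p^C\kappa^{-1}Y^{k+1/4}s^{-3/4}R^{-1/4}.
\]
Suppose $k\le N/100$. For small $\kappa$, $e^{-\Xi}\lesssim e^{-c|\chi|^2-c(p-U)}$. Use \eqref{c2}, $s^2\lesssim p$, $k!\ge(k/e)^k$, and the fact that $(p/k)^{Ck}\le C_1^ke^{c_1p}$ for any $c_1>0$ and a suitable $C_1$. A spare factor $e^{-cp}$ supplies decay in $s$ and, by \eqref{c1}, in $S$. Cauchy-Schwarz now yields
\[
\mathcal N\le C^k\kappa^{k-3/4}\exp\Big(-c\Big(\sum_{j\in S}j\Big)^{1/2}\Big)\int s^{-3/4}e^{-cs^2-c|\chi|^2}\,ds\,d\chi.
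\]
The integral is finite. For $k>N/100$ the same bound holds. In that case $e^{Cn}\le C^k$, and $\chi$ ranges over an area $O(n^2/s^2)$, which is absorbed by $C^ks^{k-1}$.

At most $\theta^k/(k!)^2$ sets of $k$ positive integers have sum at most $\theta$. Hence the exponential factors sum over $|S|=k$ to at most $(2k)!/(c^{2k}(k!)^2)\le C^k$. Summing over the signs and over $k\ge1$ gives $\sum_kC^k\kappa^{k-3/4}\lesssim\kappa^{1/4}$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{upper}
Fix $x\in\C^n$ and $b\ne0$. Let $2n\le m\le2.1n$, let $y$ be given by \eqref{model} in the Gaussian model, and define $\delta$ by \eqref{delta} with $\beta=|b|/\|x\|$. With probability at least
\[
1-C\delta^{1/8}-Cn^{-1/2},
\]
the signal $x$ is the unique solution of \eqref{model} of least norm, and Algorithm 1 satisfies
\[
\|z^{(l)}-x\|\le|b|\,n^{-4-2^l}\qquad\text{for all }l\ge0.
\]
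\end{theorem}

\begin{proof}
We may assume that $\delta$ is small. Work on the events of Lemma \ref{reg}, so that $\kappa^{1/4}\le\delta^{1/8}$.

If $\|z-x\|\le bn^{-5}$, then (R2) gives $\|\diag(r)^{-1}J(z)-G(x)\|\lesssim n^{-7/2}$. The error after a Newton step is $\frac12J(z)^{-1}(|a_j^*h|^2)_j$, whose norm is thus at most $n^4\|h\|^2/b$. It suffices to place $z^{(0)}$, and every solution of norm at most $1$, within $bn^{-5}$ of $x$.

Note that $\sum_j\alpha_j|F_j(z)|\lesssim n$ for $\|z\|\le2$. If $b>n^{21}$, use that $f_{t_l}(z_l)/t_l$ is nonincreasing in $l$. This gives $\|z^{(0)}\|^2\lesssim bn^{10}$, which is enough.

If $b\le n^{21}$, exclude the event of Lemma \ref{barrier}, and put
\[
\Omega_l=\{z:f_{t_l}(z)\le\tfrac12+\Delta\},\qquad t_0=0.
\]
These sets decrease and contain $x$. We claim that $P_{t_l}$ maps $\Omega_{l-1}$ into $\Omega_l$. On $\Omega_l$ this follows from \eqref{descent}. At $z\in\Omega_{l-1}\setminus\Omega_l$, the value $f_{t_l}(z)$ exceeds $\frac12+\Delta$ by at most $Cn^{22-q}\le\eta$. So $z$ is not $\eta$-critical. The optimality condition for \eqref{step} then forces $\|P_{t_l}(z)-z\|\ge\eta n^{-100}$. For large $q$, \eqref{descent} proves the claim.

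It follows that $z_l\in\Omega_l$. It also follows by induction that $\Omega_l$ is connected. Indeed $\Omega_0$ is a ball, and each $z\in\Omega_l$ is joined by a segment in $\Omega_l$ to the connected set $P_{t_l}(\Omega_{l-1})$.

On the sphere $\|z-x\|=n^{-5}$,
\[
\sum_j\alpha_j|F_j(z)|\ge N^{-1/2}\big(n^{-7}-Cn^{-17/2}\big)\ge n^{-8},
\]
so $f_T>1$ there. The last set $\Omega_l$ therefore lies inside this sphere. It contains $z^{(0)}$ and every solution of norm at most $1$.
\end{proof}

\section{Sharpness of the Threshold}\label{s4}

For $m=2n$ and $|b|^2-\log\log n\to\infty$, we have $\delta\to0$ uniformly over $\|x\|\le1$. The next theorem shows that this condition is necessary.

\begin{theorem}\label{lower}
For each $C_0\in\R$ there is $c_0>0$ such that the following holds for large $n$. In the Gaussian model with $m=2n$ and $|b|^2\le\log\log n+C_0$, every estimator $\hat x(A,y)$ satisfies
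\[
\sup_{\|x\|\le1}\PP(\hat x\ne x)\ge c_0.
\]
\end{theorem}

\begin{proof}
For $b=0$ the global phase is undetermined, so let $b\ne0$. Fix a small $\kappa_0>0$ with $\log\kappa_0^{-2}\ge C_0$. Draw $x$ uniformly from the ball of squared radius $|b|^2/(\log\log n+\log\kappa_0^{-2})\le1$.

By the area formula, the posterior gives each solution $z$ in this ball a weight proportional to $1/|\det G(z)|$. Call a solution $z\ne x$ with $\|z\|\le\|x\|$ a \emph{twin}. Call it \emph{light} if $|\det G(z)|\ge2|\det G(x)|$. If $x$ has a twin that is not light, its posterior mass is at most $2/3$. The error probability of any estimator is at least one third of the probability of this event. We show that twins exist with probability $\gtrsim\kappa_0$, and light twins with probability $O(\kappa_0^2)$.

Condition on $x$ and normalize as in Section \ref{s3}. With probability $1-o(1)$, we have $e^{-b^2}\log n=\kappa_0^2+o(1)$. Before sorting, the density of $w_j(x)$ gives
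\[
\E\min(1/y_j,n)=\kappa_0^2+o(1),\qquad \E\min(1/y_j,n)^2=o(n).
\]
With Lemma \ref{reg}, we may therefore assume that $\xi$ is regular, $\kappa=\kappa_0+o(1)$ and $\|A\|\le3\sqrt n$. Steps 1 and 2 are conditional on $\xi$.

We count solutions of $|w_j(z)|=r_j$, $j\in I$, where $|I|$ is $N$ or $N-1$. By \eqref{radial}, the only such point of $\C x$ in the unit ball is $x$. Elsewhere these equations define a submersion in $A$, so the coarea formula gives the Kac-Rice identity with any measurable weight.

At a solution, write $w_j(z)=e^{i\phi_j}w_j(x)$ and $Q_j=|d_j|^2/r_j$. Then
\[
G_I(z)v=-G_I(x)v=\tfrac\rho2Q,\qquad |\phi_j|\le2\rho|d_j|/r_j.
\]
If $X=G_I(x)|_{\cP^\perp}$, then $G_I(z)|_{\cP^\perp}=X^\phi$ in the notation of Lemma \ref{compare}. Lemma \ref{rows}(b) and (R1) give
\begin{equation}\label{mom}
\E\|Q\|^2+\rho^{-2}\,\E\|\phi\|^2\lesssim\kappa^2n(1+|\chi|)^4.
\end{equation}
In the unit ball, $s\le\sqrt n\rho\le2|\chi|$. Put $\mathsf D=\Gamma(n-\frac32)/\sqrt\pi$.

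\medskip\noindent\textbf{Step 1: Light twins are rare.}
By \eqref{dz} and Lemma \ref{rows}(a), their expected number is at most
\[
C\int e^{-c|\chi|^2}\,\frac{\E\big||\det G(z)|-|\det G(x)|\big|}{n^{3/2}\mathsf D}\,\frac{ds}s\,d\chi\,dv'.
\]
Use an orthonormal basis of $\cP$ starting with $v$. The first columns of the two matrices are opposite. The next three have norm at most $3\sqrt n$ and differ by at most $3\sqrt n\|\phi\|$. By Lemma \ref{compare} and multilinearity, the fraction is
\[
\lesssim\E\big[\rho\|Q\|\|\phi\|\big]\lesssim\kappa^2s^2(1+|\chi|)^C.
\]
The expected number of light twins is thus $O(\kappa^2)$.

\medskip\noindent\textbf{Step 2: The solution curve bends.}
Omit the row that was last before sorting. By Sard's theorem, the remaining equations almost surely define a compact smooth curve, transverse to the unit sphere. Follow it from $x$ into the ball, with initial unit tangent $v_0$. It returns to the sphere at a point $x'\ne x$.

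Call a point $z\ne x$ of the curve on the sphere \emph{aligned} if $\sin\angle(v,v_0)\le\theta\kappa$, where $\theta$ is a small constant. On the sphere, $s=2|\Re\chi|/(1+|\chi|^2/n)$, and the derivative of $\frac12\|z\|^2$ in $\sigma$ is at least $\sigma/2$. The expected number of aligned points is therefore at most
\begin{equation}\label{aligned}
C\int e^{-c|\chi|^2}\,\frac{\E\big[\,|\det G_I(z)|_{z^\perp}|\ 1_{\rm aligned}\big]}{\sigma n^{3/2}\mathsf D}\,d\chi\,dv'.
\end{equation}
The vector $v-\rho z/2$ lies in $z^\perp$, and its image is $\frac\rho2(Q-G_I(z)z)$. By \eqref{mom} and Lemma \ref{compare}, the fraction is $\lesssim(1+|\chi|)^C$. So $|\chi|>\log n$ contributes $o(1)$.

For $|\chi|\le\log n$, normalize $v-\rho z/2$ and complete it to an orthonormal basis of $\cP\cap z^\perp$ by vectors within $o(1)$ of $iv$ and $ix$. Put
\[
V=\big[G_I(x)x,\ G_I(x)iv,\ G_I(x)ix\big].
\]
By Lemma \ref{compare}, multilinearity and \eqref{mom}, replacing the determinant in \eqref{aligned} by $\frac\rho2\det[V,X]$ changes the integral by $O(\kappa)+o(1)$.

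Weight the law of $X$ by $|\det[V,X]|$. The squared singular values of its component in $V^\perp$ then have density proportional to $\prod_je^{-\lambda_j}\prod_{j<l}|\lambda_j-\lambda_l|$. Translating all the $\lambda_j$ shows, as in \cite{Ede}, that the least singular value $\varsigma$ satisfies $\PP(\varsigma^2>\lambda)=e^{-(N-4)\lambda}$. Its left singular vector $e$ is uniform on the unit sphere of $V^\perp$, independently of $\varsigma$.

Since $G_I(x)v_0=0$,
\[
\tfrac\rho2|e\cdot Q|\le\|G_I(x)^\top e\|\sin\angle(v,v_0),\qquad \|G_I(x)^\top e\|\le\varsigma+\rho|e\cdot Q|.
\]
Alignment thus implies $\rho|e\cdot Q|\le4\theta\kappa\varsigma$. This has probability at most $C\theta\kappa/(\rho\dist(Q,V))$. Lemma \ref{rows}(c), with $u=2+n\rho^2+1/\theta$, bounds the weighted probability of alignment by
\[
\min\big(1,\ C\theta\sqrt u/s+Ce^{-c/\theta}\big)+o(1).
\]
The Gaussian integral of this minimum over $\chi$ tends to zero with $\theta$, uniformly in $n$. So for an absolute $\theta>0$ and all small $\kappa_0$, \eqref{aligned} is at most $1/2$. With probability at least $\frac12-o(1)$, the angle between $v_0$ and $x'-x$ is at least $\theta\kappa_0/2$.

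\medskip\noindent\textbf{Step 3: A twin exists.}
Drop the conditioning on $\xi$. The omitted vector $a$ is independent of $v_0$ and $x'$. Let $F_*$ be its residual, so that $F_*(x)=0$, and write $x'-x=\rho v$. As $b\to\infty$, we have, in probability,
\[
\frac{\nabla F_*(x)\cdot v_0}{b}=\Re(a^*v_0)+o(1),\qquad \frac{F_*(x')}{b\rho}=\Re(a^*v)+o(1).
\]
These have opposite signs with probability $\angle(v,v_0)/\pi+o(1)$. In that case $F_*$ vanishes inside the arc from $x$ to $x'$, which gives a twin.

A twin that is not light therefore exists with probability at least $\theta\kappa_0/(4\pi)-C\kappa_0^2-o(1)$. This is bounded below once $\kappa_0$ is small enough.
\end{proof}

\section{Conclusion}
For a fixed signal in the unit ball, reliable recovery from $2n$ noiseless Gaussian intensities is possible exactly when $|b|^2-\log\log n\to\infty$, and a Gauss-Newton method attains this threshold. The exponent $q$ given by our proof is very large, so the algorithm establishes polynomial complexity and is not offered as a practical schedule. We have not shown that the success probability tends to zero when $|b|^2-\log\log n\to-\infty$. That question and the case of coded diffraction patterns remain open.

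\section{Appendix}

\begin{lemma}\label{dets}
Let $M$ be square and $0<\tau\le1$.
\begin{enumerate}
\item[(a)] We have $\Det_\tau M\le\Det_{\tau+\|M-M'\|}M'$. For invertible $P$, we also have $\Det_\tau M\le|\det P|^{-2}\Det_{\tau\|P\|^2}(PMP)$.
\item[(b)] If $M$ is block triangular with diagonal blocks $M',M''$, then $\Det_\tau M\le\Det_{\tau'}M'\,\Det_{\tau'}M''$ for $\tau'=\sqrt\tau(1+\|M\|)$.
\item[(c)] If $X$ is $l\times l'$ with independent $\mathcal N(0,1/2)$ entries and $l\le l'\le N$, then $\E(\Det_{1/n}X)^2\lesssim2^{-l}\,l'!/(l'-l)!$.
\item[(d)] Let $\Psi:\R^l\to\R^l$, $l\le5n$, have an $n^{100}$-Lipschitz derivative on the unit ball about $u_0$. Suppose $\varepsilon\le\tau^2n^{-110}$ and $\|\Psi(u_0)\|\le\varepsilon/n^2$. Then the integral of $\varphi_\varepsilon(\Psi)\Det_\tau D\Psi$ over $\|u-u_0\|\le2n\varepsilon/\tau$ is at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
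Weyl's inequality gives $\Det_\tau M=\max_{\|E\|\le\tau}|\det(M+E)|$, and (a) follows. For (b), conjugate $M+E$ by the diagonal scaling that multiplies the off-diagonal block of $M$ by $\sqrt\tau$. For (c), use $(\sigma+1/n)^2\le(1+1/N)(\sigma^2+2/n)$, and expand $\E\det(XX^\top+\frac2n\mathrm{Id})$ by Cauchy-Binet.

For (d), put $M=D\Psi(u_0)$ and $M'=(M^\top M)^{1/2}+\frac\tau2\mathrm{Id}$. On the set $\|M'(u-u_0)\|\le n\varepsilon$ we have
\[
\|\Psi(u)\|\le\|M'(u-u_0)\|+2\varepsilon/n^2,\qquad \Det_\tau D\Psi(u)\ge\det M'.
\]
A linear change of variables shows that this set contributes at least $1-o(1)$.
\end{proof}

\begin{lemma}\label{rows}
Use the notation of Section \ref{s3}. Condition on a regular $\xi$, with $\kappa\le c$ and $b\le n^{21}$. Fix $z\notin\C x$ with $\rho\le3$, a set $I$ of $N-k$ rows, and numbers $r_j'$ with $|r_j'-r_j|\le\rho^2n^{-100}$ for $j\in I$.
\begin{enumerate}
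\item[(a)] Each $|w_j(z)|$ has density at most $C/\sigma$. The joint density of $(|w_j(z)|)_{j\in I}$ at $r'$ is at most
\[
C(\pi\sigma^2)^{-(N-k)/2}\exp\big(C\kappa^2n\rho^2-c|\chi|^21_{k\le N/100}\big).
\]
\item[(b)] Given $|w_j(z)|=r_j'$ for $j\in I$, the $d_j$ are independent. Moreover $|d_j|\le2\zeta|\xi_j|+Z_j$ for independent $Z_j\ge1$ with $\E e^{cZ_j^2}\le C$.
\item[(c)] Under this conditioning, suppose $k\le N/100$, $\zeta\le c$ and $u\ge k+1+n\rho^2$. Let $G$ be $G(z)$ or $G(x)$, and put $V=[G_Ix,G_Iiv,G_Iix]$ and $Q=2G_Iv/\rho$. With probability at least $1-Ce^{-cu}-Ce^{-cn}$, the least singular value of $V$ is at least $c\sqrt n$, and the distance from $Q$ to its column space satisfies $\dist(Q,V)\ge c\kappa\sqrt{n/u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $w_j(z)$ is complex Gaussian with variance $\sigma^2$ and mean of modulus $m_j=|w_j(x)+\gamma\xi_j|$. Put $\varkappa=2rm_j/\sigma^2$. Its modulus has the Rice density
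\[
\frac{2r}{\sigma^2}e^{-(r-m_j)^2/\sigma^2}e^{-\varkappa}I_0(\varkappa)\le(\pi\sigma^2)^{-1/2}\exp\Big(-\frac{(r-m_j)^2}{2\sigma^2}+\frac{C\sigma^2}{r^2}\Big).
\]
For $m_j\ge r/2$, this inequality follows from $e^{-\varkappa}I_0(\varkappa)\le(2\pi\varkappa)^{-1/2}(1+C/\varkappa)$ and $\sqrt{r/m_j}\le e^{|r-m_j|/r}$. For $m_j<r/2$, it follows from $e^{-\varkappa}I_0(\varkappa)\le1$. Together with the trivial bound $2r/\sigma^2$, it gives the first assertion.

If $|\xi_j|\le3$, then $m_j-r_j=\Re(\gamma\xi_j)+O(|\gamma|/b)$. For $k\le N/100$, (R3) therefore gives
\begin{equation}\label{radial}
\sum_{j\in I}(m_j-r_j)^2\ge cn|\gamma|^2.
\end{equation}
Multiplying the densities proves the second assertion.

(b) For $j\notin I$ this is immediate. For $j\in I$, the angle $\psi$ between $w_j(z)$ and its unconditioned mean has density proportional to $e^{-\varkappa(1-\cos\psi)}$. Put $Z_j=1+\sqrt{\varkappa(1-\cos\psi)}$. The triangle inequality gives the bound on $|d_j|$. The moment bound follows from $e^{-\varkappa}I_0(\varkappa)\asymp(1+\varkappa)^{-1/2}$.

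(c) Up to a common sign, $Q_j=|d_j|^2/r_j$, with relative and absolute errors $O(n^{-90})$. Suppose $|\xi_j|\le3$. As $b\to\infty$ and $\zeta\to0$, the angular density in (b) shows that
\[
V_j=(bQ_j,\ g_j\cdot iv,\ g_j\cdot x,\ g_j\cdot ix)
\]
is uniformly close in law to $(g^2,-g,\Re\xi_j,-\Im\xi_j)$, where $g\sim\mathcal N(0,1/2)$. By (R3), $\sum_{j\in I}\E[V_jV_j^\top;\|V_j\|\le C]\succeq cn\,\mathrm{Id}$. Hoeffding's inequality gives $\sum_IV_jV_j^\top\succeq cn\,\mathrm{Id}$ with probability $1-Ce^{-cn}$. With the same probability, $\|V\|\lesssim\sqrt n$.

For $\theta\in\R^3$, the norm $\|Q-V\theta\|$ is now at least $c\sqrt n(1/b+\|\theta\|)$, and at least $\|Q\|-C\sqrt n\|\theta\|$. Hence $\dist(Q,V)\gtrsim\|Q\|\gtrsim\sqrt n/b$. This finishes the proof if $\kappa^2b^2\le Cu$.

Otherwise, by (R2), the rows $j\in I$ with $j>u$ carry at least half of $\sum_jr_j^{-2}$. They satisfy $r_j\gtrsim b\rho$, hence $m_j\lesssim r_j$, so their angular densities are $O(r_j/\rho)$. Thus $\PP(|d_j|\ge c)\ge1/2$ for each of them. They also satisfy $r_j^{-2}\le\kappa^2N/u$. Chernoff's inequality gives $\|Q\|^2\gtrsim\kappa^2N$ with probability $1-e^{-cu}$.
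\end{proof}

\begin{lemma}\label{compare}
Let $X$ have $N-4+l$ independent rows, $l\in\{3,4\}$, each a standard complex Gaussian vector in $\C^{n-2}=\R^{N-4}$. For a fixed real vector $\phi$, let $X^\phi$ be obtained by multiplying row $j$ by $e^{i\phi_j}$. For any fixed real matrix $V$ with $N-4+l$ rows and $l$ columns,
\[
\E|\det[V,X]|=\vol(V)\,\mathsf D,\qquad \E\big|\det[V,X^\phi]-\det[V,X]\big|\lesssim\|\phi\|\vol(V)\,\mathsf D,
\]
where $\mathsf D=\Gamma(n-\frac32)/\sqrt\pi$.
\end{lemma}

\begin{proof}
We may take the columns of $V$ orthonormal. Let $P$ be the projection onto $V^\perp$, in orthonormal coordinates, and put $\tilde X=PX$. Then $\det[V,X]=\pm\det\tilde X$, and Gram-Schmidt gives the first formula.

The law of $X^{t\phi}$ does not depend on $t$. It therefore suffices to bound the derivative at $t=0$ in $L^1$. Let $\mathsf J$ be the matrix of multiplication by $i$ on rows. Up to sign, the derivative equals
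\[
\det\tilde X\,\Big(\tr\big(P\diag(\phi)P^\top\tilde X\mathsf J\tilde X^{-1}\big)+\tr\big(P\diag(\phi)V\,(V^\top X)\mathsf J\tilde X^{-1}\big)\Big).
\]
Replace $\tilde X$ by $O\tilde X$, with $O$ a uniform rotation. The first trace has mean zero over $O$, since $\tr\mathsf J=0$. By the Poincar\'e inequality on the rotation group, whose constant is $O(1/n)$, its standard deviation is $\lesssim\|\phi\|\|\tilde X\|\|\tilde X^{-1}\|_F/n$. The second trace is linear in the independent Gaussian matrix $V^\top X$. Its root mean square is $\lesssim\|\phi\|\|\tilde X^{-1}\|_F/\sqrt n$.

The cofactor matrix of $\tilde X$ is invariant in law under rotations on both sides. By Khintchine's inequality on the sphere, its expected Frobenius norm is at most $Cn$ times the expected modulus of one entry. It is thus $O(\sqrt n\,\mathsf D)$, which proves the bound on the event $\|\tilde X\|\le3\sqrt n$. The complement has a Gaussian tail of total probability $e^{-cn}$. Since the cofactors have second moments at most $n^C\mathsf D^2$, Cauchy-Schwarz bounds its contribution.
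\end{proof}

\begin{thebibliography}{99}
\bibitem{AHSS} A. Andoni, D. Hsu, K. Shi and X. Sun, Correspondence retrieval, \emph{Proc. COLT}, 2017.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Bak} A. B. Bakushinskii, The problem of the convergence of the iteratively regularized Gauss-Newton method, \emph{Comput. Math. Math. Phys.} 32 (1992).
\bibitem{BF} J. V. Burke and M. C. Ferris, A Gauss-Newton method for convex composite optimization, \emph{Math. Program.} 71 (1995).
\bibitem{DR} J. C. Duchi and F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, \emph{Inf. Inference} 8 (2019).
\bibitem{Ede} A. Edelman, \emph{Eigenvalues and Condition Numbers of Random Matrices}, Ph.D. thesis, MIT, 1989.
\bibitem{Gao} B. Gao, Affine phase retrieval via second-order methods, arXiv:2201.11001.
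\bibitem{GSWX} B. Gao, Q. Sun, Y. Wang and Z. Xu, Phase retrieval from the magnitudes of affine linear measurements, \emph{Adv. Appl. Math.} 93 (2018).
\bibitem{HX1} M. Huang and Z. Xu, Phase retrieval from the norms of affine transformations, arXiv:1805.07899.
\bibitem{HX2} M. Huang and Z. Xu, Strong convexity of affine phase retrieval, arXiv:2204.09412.
\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli, Landscape complexity for the empirical risk of generalized linear models, \emph{Proc. MSML}, 2020.
\bibitem{MLKZ} A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborov\'a, Phase retrieval in high dimensions: statistical and computational phase transitions, arXiv:2006.05228.
\bibitem{MAS} A. Mecozzi, C. Antonelli and M. Shtaif, Kramers-Kronig coherent receiver, \emph{Optica} 3 (2016).
\bibitem{SS} M. Shub and S. Smale, Complexity of Bezout's theorem V: polynomial time, \emph{Theoret. Comput. Sci.} 133 (1994).
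\bibitem{Wil} G. Wilson, Factorization of the covariance generating function of a pure moving average process, \emph{SIAM J. Numer. Anal.} 6 (1969).
\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.
\end{thebibliography}

\end{document}
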